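\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\doop}{\mathrm{do}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Hel}{\operatorname{H}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}

\title{\bf Latent Causality-Encoded Diffusion Models:\\
Exact Minimax Rates under Hidden Confounding}
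\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causality-encoded diffusion model generates the nodes of a directed acyclic graph one at a time. Chen, Shen and Pan proved that it recovers a $\beta$-smooth observational law in total variation at rate $n^{-\beta/(q+2\beta)}$ up to a factor of at least $\log^{19/2}n$, where $q$ is the largest dimension of a node and its parents. Their theorem needs a known graph and excludes hidden confounders. We remove both restrictions and the logarithms. We allow a hidden variable of arbitrary dimension and distribution, on which every mechanism, and the graph itself, may depend in any measurable way. The observed variables then need not satisfy any conditional independence. Nevertheless, a diffusion model with a latent label attains the rate $n^{-\beta/(q+2\beta)}$ exactly, for every $\beta>0$, with $q$ counting observed coordinates only. It uses neither the graph nor $q$. A matching lower bound holds even with a known graph and no confounding. Given a causal diagram, the same rate holds for every identifiable interventional law, on average over the intervention value, and resampling-based edge tests remain valid for much larger test samples.
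\end{abstract}

\section{Introduction}

Diffusion models estimate a distribution by learning the scores of its noisy versions and reversing the noising process \cite{song21}. Chen, Shen and Pan \cite{csp} gave them a causal interpretation. Their causality-encoded diffusion model (CEDM) fits one conditional diffusion for each node of a directed acyclic graph (DAG). Their main result \cite[Theorem~1]{csp} is
\begin{equation}\label{eq:old}
\E\TV(p_0,\widehat p)=\mathcal O\Bigl(n^{-\frac{\beta}{q+2\beta}}\log^{\max(\frac{19}{2},\frac{\beta+3}{2})}n\Bigr),
\end{equation}
where $\beta>1$ is the smoothness and $q$, the local dimension, is the largest dimension of a node and its parents. The graph must be known and the structural noises independent. Each conditional density must also lie between two constant multiples of a fixed Gaussian density.

Parts of this result have sharper counterparts in other models. Kwon et al.\ \cite{kwon} and Fan, Gu and Li \cite{fan} show that diffusion models adapt, up to logarithms, to an unknown factorisation of a density on a cube. Rates without logarithms are known for unstructured densities \cite{dou,miyatake}, with the ambient dimension $d$ in the exponent. In \cite{csp,kwon,fan}, the gain over the ambient rate comes from a factorisation of the observed density. One hidden common cause can destroy that factorisation, and these bounds then revert to $n^{-\beta/(d+2\beta)}$.

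Hidden variables turn the problem into one about mixtures. Vandermeulen and Ledent \cite{vl} obtain a nearly one-dimensional rate for a fixed number of Lipschitz product components. For bivariate mixtures of $m$ products, with smoothness $\beta\le1$ imposed on the mixture, Chhor, Klopp and Tsybakov \cite{ckt} find the rate $\min\{(m/n)^{\beta/(1+2\beta)},n^{-\beta/(2+2\beta)}\}$ up to logarithms. This is the ambient rate when $m$ is large. General results on convex hulls do not depend on $m$ \cite{ckp,rpm}, and they preserve the order of the $L^2$ entropy when $\beta<q/2$. For smoother components, however, they stop near the rate $n^{-1/4}$. We show that, for uniformly smooth components, arbitrary mixing costs only a constant factor at every smoothness.

Generative models have also been used for confounded causal queries. Xia et al.\ \cite{xia} read identifiable effects from a fitted model that respects the causal diagram, and Rahman, Jordan and Kocaoglu \cite{rahman} assemble samplers for them from conditional generators. An extension of CEDM to unmeasured confounding, in which each node is conditioned on further variables besides its parents, appears in \cite{csp2}. Our concern is the minimax rate, and we make no attempt to recover the confounder.

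We make three contributions.
\begin{enumerate}[(a)]
\item \textbf{Methodology.} We add a discrete latent label to CEDM and train it with a soft minimum of denoising losses. An explicit class of wavelet scores takes the place of the ReLU class of \cite{csp}.
\item \textbf{Statistical guarantees.} Theorem~\ref{thm:main} replaces \eqref{eq:old} by $Cn^{-\beta/(q+2\beta)}$ and shows that this is optimal. It allows arbitrary hidden confounding, an unknown graph, unknown $q$ and all $\beta>0$. It also covers nonlinear additive Gaussian noise models, which the assumption behind \eqref{eq:old} excludes.
\item \textbf{Interventions and inference.} Theorem~\ref{thm:do} extends the rate to identifiable interventions. Theorem~\ref{thm:test} more than doubles the exponent of the test-sample size allowed in the edge test of \cite{csp}.
\end{enumerate}

Section~2 describes the model and the estimator, and Section~3 their causal uses. Section~4 states the theorems and Section~5 discusses their limits. All proofs are in the Appendix.

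\section{Latent causality-encoded diffusion models}

Let $X=(X_1,\dots,X_p)$, with $X_j\in\R^{d_j}$, $d=\sum_jd_j$ and node set $\cV=\{1,\dots,p\}$. Let $U$ be unobserved, with law $\mu$ on an arbitrary measurable space. Given $U=u$, the vector $X$ factorises along a DAG $\cG_u$ with parent sets $\pa_u(j)$:
\begin{equation}\label{eq:model}
p_0(x)=\int\prod_{j=1}^p p_j\bigl(x_j\mid x_{\pa_u(j)},u\bigr)\,\mu(du).
\end{equation}
The dependence on $u$ is only assumed measurable. The local dimension of a DAG is $q(\cG)=\max_j(d_j+\sum_{k\in\pa(j)}d_k)$; it does not count $U$. We observe independent draws $X^{(1)},\dots,X^{(n)}$ from $p_0$.

Causal queries need more structure. A \emph{diagram} $\cD$ consists of a DAG $\cG$ and sets $\mathcal C_1,\dots,\mathcal C_h\subseteq\cV$. Model \eqref{eq:model} \emph{follows} $\cD$ if $\cG_u=\cG$ for all $u$, $U=(U_1,\dots,U_h)$ has independent components, and $p_j$ depends on $u_i$ only when $j\in\mathcal C_i$. The setting of \cite{csp} is $h=0$.

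On any Euclidean space, let $W(x)=\exp(1+\|x\|)$ and let $\gamma_v$ be the $\mathcal N(0,vI)$ density. For $\bv=(v_1,\dots,v_p)$, put $\gamma_\bv(x)=\prod_j\gamma_{v_j}(x_j)$, and likewise for subvectors. We write $\Hel^2(P,P')=1-\int\sqrt{dP\,dP'}$, so that $\Hel^2\le\TV\le\sqrt2\Hel$. Constants $C$ may change from line to line. They depend only on $d$, on the parameters $\beta,B,K$ and the wavelets introduced below, and on $h$ when a diagram is used. We assume throughout that $n$ exceeds such a constant.

\subsection{The latent diffusion process}

The forward process $dY_t=-\frac12Y_t\,dt+d\mathsf B_t$, with $\mathsf B$ a Brownian motion, has transition density $\phi_t(\cdot\mid y)=\mathcal N(\alpha_ty,\sigma_t^2I)$, where $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. We fix $t_0=n^{-6}$ and $T=6\log n$.

A \emph{latent CEDM} $M$ has a finite set of labels $u$ with probabilities $w_u$. Each label carries a DAG $\cG_u$ and local scores $\mathbf s_{j,u}$.

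\begin{algo}[Sampling from $M$]\label{alg:sample}
Draw a label $u$ with probability $w_u$. Visit the nodes in a topological order of $\cG_u$. At node $j$, solve
\[
dY_t=\bigl\{\tfrac12Y_t+\mathbf s_{j,u}(Y_t,X_{\pa_u(j)},T-t)\bigr\}\,dt+d\mathsf B_t,\qquad Y_0\sim\mathcal N(0,I),
\]
with fresh randomness, and set $X_j=Y_{T-t_0}$.
\end{algo}

With a single label this is the sampler of \cite{csp}.

\subsection{Score estimation and training}

\begin{definition}[Weighted H\"older ball]
Let $\beta>0$ and $\underline\beta=\lceil\beta\rceil-1$. The ball $\mathcal H^\beta_B$ consists of the functions $f$ with $|\partial^\alpha f(x)|\le W(x)^B$ for $|\alpha|\le\underline\beta$, and
\[
|\partial^\alpha f(x)-\partial^\alpha f(x')|\le W(x)^B\|x-x'\|^{\beta-\underline\beta}
\qquad\text{for }|\alpha|=\underline\beta,\ \|x-x'\|\le1.
\]
\end{definition}

Since $W\ge e$, constant factors can be absorbed into powers of $W$.

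\begin{assumption}\label{ass}
For some $B\ge1$, $q\le d$ and $\bv\in[1/B,B]^p$, and for all $j$ and $u$, we have $q(\cG_u)\le q$ and
\[
p_j(y\mid z,u)=\gamma_{v_j}(y)f_{j,u}(y,z),\qquad f_{j,u}\in\mathcal H^\beta_B,\qquad f_{j,u}\ge W^{-B}.
\]
The resulting class of densities \eqref{eq:model} is denoted by $\mathcal P(q,\beta,B)$.
\end{assumption}

For $B$ large, this contains Assumption~1 of \cite{csp}, in which $U$ is absent and the bounds on $f_j$ are constants. It also contains the confounded additive noise model
\[
X_j=g_j(X_{\pa(j)},U)+\varepsilon_j,\qquad\varepsilon_j\sim\mathcal N(0,v_jI),
\]
where $U,\varepsilon_1,\dots,\varepsilon_p$ are independent and the maps $g_j(\cdot,u)$ lie in a fixed unweighted H\"older ball. In that model $f_{j,u}=\exp\{(y^\top g_j-\|g_j\|^2/2)/v_j\}$, which is unbounded unless $g_j=0$.

\paragraph{The score class.}
Let $\psi^0$ and $\psi^1$ be a compactly supported $C^1$ Daubechies scaling function and wavelet, with $\psi^1$ orthogonal to polynomials of degree at most $\underline\beta$ \cite{daub}. On $\R^r$, for $\lambda=(l,k,\iota)$ with level $l\ge0$, $k\in\mathbb Z^r$ and $\iota\in\{0,1\}^r$, put $\psi_\lambda(x)=\prod_i\psi^{\iota_i}(2^lx_i-k_i)$ and $x_\lambda=2^{-l}k$. Given $q$, define the integer $L$ and the radius $R$ by
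\[
2^L\le n^{1/(q+2\beta)}<2^{L+1},\qquad R=(\log n)^{2/3}.
\]
Fix $K$ sufficiently large in terms of $\beta$, $B$, $d$ and the wavelets. For a node $y$ with parents $z$ and variance parameter $v$, let
\begin{gather*}
g_\theta=\sum_{l\le L,\ \|x_\lambda\|\le KR}\theta_\lambda\psi_\lambda,\qquad|\theta_\lambda|\le2^{-\beta l}W(x_\lambda)^K,\\
f_\theta(y,z)=1+g_\theta(y,z)-\int g_\theta(y',z)\gamma_v(y')\,dy'.
\end{gather*}
Call $f_\theta$ \emph{admissible} if $f_\theta\ge\max(W^{-K},1/n)$. Then $\gamma_vf_\theta$ is a conditional density. By Gaussian conditioning, the forward process carries it to $\gamma_{v_t}f_{\theta,t}$, where $v_t=\alpha_t^2v+\sigma_t^2$ and
\begin{equation}\label{eq:ft}
f_{\theta,t}(y,z)=\E f_\theta\Bigl(\frac{\alpha_tv}{v_t}\,y+\sigma_t\sqrt{v/v_t}\;\zeta,\ z\Bigr),\qquad\zeta\sim\mathcal N(0,I).
\end{equation}
We use the scores $\mathbf s_\theta(y,z,t)=-y/v_t+\nabla_yf_{\theta,t}/f_{\theta,t}$. Ratios of diffused basis functions of this kind were used in \cite{oko}.

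A latent CEDM has \emph{parameters} $(q,\bv)$ if its graphs have local dimension at most $q$ and each $\mathbf s_{j,u}$ comes from an admissible function $f^M_{j,u}$ with variance parameter $v_j$. Its ideal density is
\[
p_M=\gamma_\bv F_M,\qquad F_M=\sum_uw_u\prod_{j=1}^pf^M_{j,u}.
\]
Fix any integer $m\ge n$. In the \emph{graph-free fit}, $\mathcal M(q,\bv)$ is the set of all such models with $m$ labels. In the \emph{fit based on a diagram} $\cD$, we take $q=q(\cG)$, and $\mathcal M(q,\bv)$ is the set of such models that have labels in $\{1,\dots,m\}^h$ and follow $\cD$. Statements about the second fit assume that the true model follows $\cD$.

\begin{proposition}\label{prop:approx}
Under Assumption~\ref{ass}, for either fit, some $\widetilde M\in\mathcal M(q,\bv)$ satisfies $\KL(p_0\|p_{\widetilde M})\le Cn^{-2\beta/(q+2\beta)}$.
\end{proposition}

\paragraph{The objective.}
The denoising loss of node $j$ under label $u$ is
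\[
\ell_{j,u}(x)=\frac12\int_{t_0}^T\E_{y\sim\phi_t(\cdot\mid x_j)}
\bigl\|\mathbf s_{j,u}(y,x_{\pa_u(j)},t)-\nabla_y\log\phi_t(y\mid x_j)\bigr\|^2dt.
\]
As the label is not observed, we combine these losses by a soft minimum:
\[
\ell(x,M)=-\log\sum_uw_u\exp\Bigl\{-\sum_{j=1}^p\ell_{j,u}(x)\Bigr\}.
\]
With one label this is a constant multiple of the loss in \cite{csp}. The next lemma is a quantitative form of the known identity between denoising loss and log-likelihood \cite{songml,kong}.

\begin{lemma}\label{lem:loss}
There is a function $c_n$ such that every latent CEDM $M$, with any parameters $q\le d$ and $\bv\in[1/B,B]^p$, satisfies
\[
|\ell(x,M)+\log p_M(x)-c_n(x)|\le C(1+\|x\|^2)/n.
\]
The output of Algorithm~\ref{alg:sample} is within $Cn^{-2}$ of $p_M$ in total variation. If some nodes are held at fixed values, it is within $Cn^{-2}$ of the corresponding interventional law of the ideal model.
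\end{lemma}

\begin{algo}[Training]\label{alg:train}
Let $N=\lfloor n/2\rfloor$ and $\Gamma=\{1/B+in^{-2}:i=0,1,\dots\}\cap[1/B,B]$. For each $\bv\in\Gamma^p$ and each integer $q\in[\max_jd_j,d]$ (only $q=q(\cG)$ if a diagram is used), compute
\[
\widehat M_{q,\bv}\in\arg\min_{M\in\mathcal M(q,\bv)}\sum_{i\le N}\ell(X^{(i)},M).
\]
Let $\widehat M$ be the candidate with the smallest $\sum_{i>N}\ell(X^{(i)},\widehat M_{q,\bv})$. Write $\widehat p$ for the law generated by Algorithm~\ref{alg:sample} from $\widehat M$.
\end{algo}

The parameter sets are compact and the loss is continuous, so measurable minimisers exist. When labels are present, the model has more parameters than there are observations, and counting them gives no useful bound. The following lemma, which is the main step of the paper, does not involve the number of labels.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass}, put $F_0=p_0/\gamma_\bv$ and $\Delta_M=F_M-F_0$. Let $\rho(x)=1+\lfloor\|x\|\rfloor$ and $\omega=e^{a\rho}$, with $a>0$ fixed. Let $\xi_1,\dots,\xi_N$ be independent standard normal variables, independent of the data. Then
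\[
\E\sup_M\sum_{i=1}^N\Bigl\{\xi_i\,(\omega\Delta_M)(X^{(i)})-(\omega^{-1}\Delta_M^2)(X^{(i)})\Bigr\}\le C_a2^{qL},
\]
where $M$ ranges over all latent CEDMs with parameters $(q,\bv)$ and any finite label set.
\end{lemma}

The proof expands $F_M$ into blocks indexed by the wavelet levels of the $p$ factors. Two properties of a block survive mixing. It lies in a linear space whose dimension is governed by the \emph{sum} of the levels. It also lies in the convex hull of a finite set whose log-cardinality is governed by the \emph{largest} level. We use the first property for coarse blocks and the second for fine ones. The boundary between them is tilted so that both sums are geometric, which is why no logarithm appears. Similarly tilted index sets occur in energy-based sparse grids \cite{bg}. The use of a negative quadratic term to obtain fast rates follows \cite{lrs}.

\begin{proposition}\label{prop:risk}
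If Assumption~\ref{ass} holds with $(q,\bv)$, then for either fit
\[
\E\KL\bigl(p_0\,\|\,p_{\widehat M_{q,\bv}}\bigr)\le Cn^{-2\beta/(q+2\beta)}.
\]
\end{proposition}

\section{Interventional sampling and edge inference}

Both procedures in this section use the fit based on a diagram $\cD$.

\subsection{Sampling under identifiable interventions}

To sample under $\doop(X_\cS=x_\cS)$, run Algorithm~\ref{alg:sample} with the nodes of $\cS$ held at $x_\cS$. For $\cY\subseteq\cV\setminus\cS$, let $\widehat p_\cY(\cdot\mid\doop(x_\cS))$ be the resulting law of $X_\cY$, and let $p_\cY(\cdot\mid\doop(x_\cS))$ be its true counterpart.

Under confounding, $p_0$ determines only some of these laws. The \emph{districts} of $\cA\subseteq\cV$ are the connected components of the graph on $\cA$ that joins two nodes when they share a set $\mathcal C_i$. A subset $\cA'\subseteq\cA$ is \emph{ancestral} in $\cA$ if $\pa(j)\cap\cA\subseteq\cA'$ for all $j\in\cA'$. A set is \emph{reachable} if it is obtained from $\cV$ by repeatedly passing to a district or an ancestral subset. Let $\cA^*$ consist of $\cY$ and all nodes with a directed path to $\cY$ that avoids $\cS$. We call $(\cS,\cY)$ \emph{identifiable} if every district of $\cA^*$ is reachable. This is the criterion of Tian and Pearl \cite{tp}, which is necessary and sufficient for nonparametric identification \cite{sp,hv}. When $h=0$ it always holds.

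\subsection{Edge inference}

We use the resampling test of \cite{csp} for an edge $k\to j$. The null hypothesis is that the model follows a diagram $\cD$ in which $j$ belongs to no $\mathcal C_i$, and $k\ne j$ is neither a parent nor a descendant of $j$. The other nodes may be confounded.

Fit the model on $n_1$ observations. On $n_2$ further observations, compute any statistic $S$ of the columns $(X_j,X_k,X_{\pa(j)})$. Regenerate the column $X_j$ from the fitted sampler of node $j$, given the observed parents. Doing this independently $M_{\rm mc}$ times gives statistics $S_1,\dots,S_{M_{\rm mc}}$ and the $p$-value
\[
p_{\rm val}=\frac{1+\#\{i:S_i\ge S\}}{1+M_{\rm mc}}.
\]

\section{Theoretical guarantees}

We begin with the observational law.

\begin{theorem}\label{thm:main}
Fix $\beta>0$, $B\ge1$ and $d_1,\dots,d_p$.
\begin{enumerate}[(a)]
\item For every $q$ and every $m\ge n$, the graph-free fit satisfies
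\[
\sup_{p_0\in\mathcal P(q,\beta,B)}\E\Hel^2(p_0,\widehat p)\le Cn^{-\frac{2\beta}{q+2\beta}},
\qquad
\sup_{p_0\in\mathcal P(q,\beta,B)}\E\TV(p_0,\widehat p)\le Cn^{-\frac{\beta}{q+2\beta}}.
\]
The fit based on a diagram satisfies the same bounds, with $q=q(\cG)$, over the models that satisfy Assumption~\ref{ass} and follow that diagram.
\item For every DAG $\cG$ with $q(\cG)=q$ there is $c>0$ such that
\[
\inf_{\check p}\ \sup_{p_0}\ \E\TV(p_0,\check p)\ge c\,n^{-\frac{\beta}{q+2\beta}}.
\]
The infimum is over all estimators. The supremum is over models that satisfy Assumption~\ref{ass} with graph $\cG$ and no hidden variable.
\end{enumerate}
\end{theorem}

Hidden confounding and ignorance of the graph therefore change the minimax risk by at most a constant factor. Under the assumptions of \cite{csp}, part (a) removes the whole logarithmic factor from \eqref{eq:old}.

Under those same assumptions it can also improve the exponent, because the estimator adapts to the best \emph{mixture} representation of $p_0$. Take scalar nodes and $p_0=\gamma_1\int\prod_jf_{j,u}(x_j)\,\mu(du)$, with factors that are uniformly bounded below and lie in a fixed unweighted H\"older ball. Such a law satisfies the assumptions of \cite{csp} for the complete DAG, and in general for no DAG of smaller local dimension. For example, let $f_{j,u}=1+\frac12u_j\sin x_j$, with $u$ uniform on the sign vectors whose product is one. Then $p_0=\gamma_1(1+2^{-d}\prod_j\sin x_j)$. No two nodes are independent given the rest, so a sink of any valid DAG has all other nodes as parents. Over this family of mixtures, the exponent in \eqref{eq:old} is $\beta/(d+2\beta)$, whereas Theorem~\ref{thm:main} gives $\beta/(1+2\beta)$.

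We turn to interventions.

\begin{theorem}\label{thm:do}
Suppose that Assumption~\ref{ass} holds with $q=q(\cG)$, the model follows $\cD$, and $(\cS,\cY)$ is identifiable. For every probability density $\nu$ with $\nu(x_\cS)\le W(x_\cS)^a\gamma_\bv(x_\cS)$, the fit based on $\cD$ satisfies
\[
\E\int\TV\bigl(p_\cY(\cdot\mid\doop(x_\cS)),\ \widehat p_\cY(\cdot\mid\doop(x_\cS))\bigr)\,\nu(x_\cS)\,dx_\cS\le C_an^{-\frac{\beta}{q+2\beta}}.
\]
\end{theorem}

One may take for $\nu$ the observational density of $X_\cS$, or the uniform density on a fixed ball. A single fit serves all identifiable queries. The identification formula may involve conditional densities of all $d$ coordinates, but the exponent involves only $q$.

Our last result concerns the edge test.

\begin{theorem}\label{thm:test}
Under the null hypothesis of Section~3.2 and Assumption~\ref{ass} with $q=q(\cG)$, for every $\alpha\in[0,1]$,
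\[
\mathbb P(p_{\rm val}\le\alpha)\le\alpha+C\sqrt{n_2}\;n_1^{-\frac{\beta}{q+2\beta}}.
\]
\end{theorem}

The test is thus asymptotically valid when $n_2=o(n_1^{2\beta/(q+2\beta)})$. Theorem~3 of \cite{csp} requires $n_2=o(n_1^{\beta/(1+q+2\beta)})$ and a bounded distribution shift coefficient.

\section{Discussion}

The dimension reduction offered by a causal graph does not rely on conditional independences among the observed variables. It is enough that the law be a mixture of sparse models with uniformly smooth mechanisms.

The results have limits. As in \cite{csp}, we assume exact minimisation and exact solution of the reverse equation, and the dimension is fixed. The tuning uses $\beta$ and $B$. We do not show that minimisation over the ReLU class of \cite{csp} attains the same bounds. Theorem~\ref{thm:do} averages over the intervention value, and the exact rate at a single value under confounding is not determined here.

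\appendix
\section{Proofs}

At each point $x$ and level $l$, at most $C$ of the values $\psi_\lambda(x)$ are non-zero, and these have $\|x-x_\lambda\|\le C$. Also $\max\{W(y),W(z)\}\le W(y,z)\le W(y)W(z)$, and all powers of $W$ are Gaussian integrable. Summing over levels gives $|g_\theta|\le\min(W^C,e^{CR})$ and $\|\nabla g_\theta\|\le2^Le^{CR}$. Since $e^{CR}=n^{o(1)}$ and $2^L\le n^{1/(1+2\beta)}$, every admissible $f$ satisfies
\begin{equation}\label{eq:bounds}
W^{-K}\le f\le W^C,\qquad1/n\le f\le n,\qquad\|\nabla_yf\|\le n.
\end{equation}
In particular, $F_0$ and all $F_M$ lie between $W^{-C}$ and $W^C$.

\subsection{Proof of Proposition~\ref{prop:approx}}

\emph{One mechanism.} The constants in this step do not depend on $K$. Let $f=f_{j,u}$ and $v=v_j$. Take a smooth $\chi$ with values in $[0,1]$, equal to one on the unit ball and to zero outside the ball of radius $2$. Put
\[
g(y,z)=\chi(y/R)\,\chi(z/R)\,\{f(y,z)-1\},
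\]
omitting $\chi(z/R)$ for a root node. Then $g\in\mathcal H^\beta_C$, and $g$ vanishes outside the ball of radius $3R$.

Expand $g=\sum\theta_\lambda\psi_\lambda$ in the orthogonal wavelet basis. Thus $\theta_\lambda=2^{lr}\int g\psi_\lambda$ if $l=0$ or $\iota\ne0$, and $\theta_\lambda=0$ otherwise. For $l\ge1$, subtract the Taylor polynomial of $g$ at $x_\lambda$ and use the vanishing moments. For $l=0$, use $|g|\le W^C$. This gives $|\theta_\lambda|\le2^{-\beta l}W(x_\lambda)^C$. Also $\theta_\lambda=0$ if $\|x_\lambda\|>4R$. So the series converges uniformly, its truncation $g_\theta$ at level $L$ has the required form for large $K$, and
\[
|g_\theta-g|\le2^{-\beta L}\min(W^C,e^{CR}).
\]
Because $\int(f-1)\gamma_v\,dy=0$ and $R^2=(\log n)^{4/3}$,
\[
\Bigl|\int g\gamma_v\,dy\Bigr|\le\chi(z/R)\int_{\|y\|>R}|f-1|\gamma_v\,dy\le e^{CR-R^2/C}\le2^{-\beta L}.
\]
Hence $|f_\theta-(1+g)|\le2^{-\beta L}\min(W^C,e^{CR})$.

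The function $1+g$ is pointwise a convex combination of $1$ and $f$, and equals $1$ when $\|x\|>3R$. It is therefore at least $\max(W^{-B},e^{-B(1+3R)})$. Since $2^{-\beta L}$ is polynomially small in $n$, we get $f_\theta\ge(1+g)/2$, so $f_\theta$ is admissible. Moreover $|f_\theta-f|\le2^{-\beta L}W^C$ when $\|x\|\le R$.

\emph{The hidden variable.} We use Maurey's sampling argument. Let $F_u=\prod_jf_{j,u}\le W^{pB}$, and draw $U^{(1)},\dots,U^{(m)}$ independently from $\mu$. For the graph-free fit, let $\bar F$ be the average of the $F_{U^{(i)}}$. For a diagram, average $F_u$ over the $m^h$ vectors $u=(U_1^{(i_1)},\dots,U_h^{(i_h)})$. Two such terms are independent unless their index vectors agree in some coordinate, which happens for a fraction at most $h/m$ of the pairs. In both cases $\bar F(x)$ has mean $F_0(x)$ and variance at most $W(x)^C/m$. Fix a realisation with
\[
\int\gamma_\bv W^{pK}(\bar F-F_0)^2\le C/m.
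\]
Replace each mechanism in $\bar F$ by its approximation. This gives $\widetilde M\in\mathcal M(q,\bv)$ with $|F_{\widetilde M}-\bar F|\le W^C(2^{-\beta L}+\mathbf 1\{\|x\|>R\})$. Bounding $\KL$ by the $\chi^2$ divergence and using $F_{\widetilde M}\ge W^{-pK}$,
\[
\KL(p_0\|p_{\widetilde M})\le\int\gamma_\bv W^{pK}(F_{\widetilde M}-F_0)^2
\le C\bigl(m^{-1}+2^{-2\beta L}+e^{-R^2/C}\bigr).
\]
Each term is at most $Cn^{-2\beta/(q+2\beta)}$. \qed

\subsection{Proof of Lemma~\ref{lem:loss}}

Fix a node, a label and a parent value, and suppress them. Let $f$ be the admissible function and $\pi_t=\gamma_{v_t}f_t$ the diffused density, so $\pi_0=\gamma_vf$. The two coefficients in \eqref{eq:ft} are within $Cn^{-3}$ of $(1,0)$ at $t=t_0$, and within $Cn^{-3}$ of $(0,\sqrt v)$ at $t=T$. Also $|v_{t_0}-v|+|v_T-1|\le Cn^{-6}$ and $\E f(\sqrt v\,\zeta)=1$. By \eqref{eq:bounds},
\[
|f_{t_0}(y)-f(y)|+|f_T(y)-1|\le Cn^{-2}(1+\|y\|).
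\]
As $1/n\le f,f_t\le n$, it follows that
\begin{gather}
|\log\pi_{t_0}(y)-\log\pi_0(y)|+|\log\pi_T(y)-\log\gamma_1(y)|\le C(1+\|y\|^2)/n,\label{eq:logs}\\
\TV(\pi_{t_0},\pi_0)+\TV(\pi_T,\gamma_1)\le Cn^{-2}.\label{eq:ends}
\end{gather}

The densities $\phi_t=\phi_t(\cdot\mid y)$ and $\pi_t$ solve the same Fokker--Planck equation. Integration by parts gives
\[
\frac d{dt}\KL(\phi_t\|\pi_t)=-\frac12\int\phi_t\,\|\nabla\log\phi_t-\nabla\log\pi_t\|^2.
\]
This is justified on $[t_0,T]$ because $\phi_t$ is Gaussian, and $f_t$ is bounded below and has bounded derivatives of each order. With $Y_t\sim\phi_t$, the loss of the node is therefore
\[
\int\phi_{t_0}\log\phi_{t_0}-\int\phi_T\log\phi_T-\E\log\pi_{t_0}(Y_{t_0})+\E\log\pi_T(Y_T).
\]
The function $\log f$ is $n^2$-Lipschitz and $\E\|Y_{t_0}-y\|^2\le Cn^{-6}(1+\|y\|^2)$. So $\E|\log\pi_0(Y_{t_0})-\log\pi_0(y)|\le C(1+\|y\|^2)/n$. Together with \eqref{eq:logs}, this shows that the loss is within $C(1+\|y\|^2)/n$ of $-\log\pi_0(y)$ plus a function of $y$ that does not depend on the model, the label or the parents. Summing over nodes and taking the soft minimum proves the first claim.

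The reverse drift is Lipschitz on the time interval used. By time reversal \cite{hp}, the reverse equation started from $\pi_T$ ends with law $\pi_{t_0}$. By \eqref{eq:ends} and data processing, when started from $\gamma_1$ it ends within $Cn^{-2}$ of $\pi_0$, uniformly in the label and the parents. Now couple the sampler with the ideal model node by node, using the same label. They disagree with probability at most $Cn^{-2}$, whether or not some nodes are held fixed. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Constants may depend on $a$. Condition on the data and split the sum according to the value $\rho\ge1$ of $\rho(X^{(i)})$. We bound the supremum on each of these shells separately. Fix a shell, containing $N_\rho$ points. Identify a function with its vector of values at these points, and use the Euclidean inner product of $\R^{N_\rho}$. On the shell, $\omega=e^{a\rho}$ is constant.

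\emph{Step 1: one factor.} Split an admissible function by wavelet level as $f=\sum_{l=0}^Lf^{(l)}$, placing the constant $1$ in $f^{(0)}$. We claim that for each node and each $l$ there are functions $\eta_1,\dots,\eta_J$, not depending on $f$ or on the parent set, such that on $\{\|x\|\le\rho\}$
\begin{equation}\label{eq:cube}
J\le e^{C\rho}2^{ql},\qquad\sum_{i=1}^J|\eta_i|\le e^{C\rho}2^{-\beta l},\qquad
f^{(l)}\in\Bigl\{\sum_{i=1}^Jt_i\eta_i:t\in[-1,1]^J\Bigr\}.
\end{equation}
For a given parent set, at most $C\rho^q2^{ql}$ functions $\psi_\lambda(y,z)$ of level $l$ meet this ball, and their coefficients in $g_\theta$ are at most $e^{C\rho}2^{-\beta l}$ in absolute value. Write $\psi_\lambda(y,z)=\psi_{\lambda'}(y)\psi_{\lambda''}(z)$, with $\psi_{\lambda''}=1$ for a root node. The level-$l$ part of $\int g_\theta\gamma_v\,dy$ is a combination of the $\psi_{\lambda''}$, with coefficients bounded by
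\[
2^{-\beta l}W(x_{\lambda''})^K\int\sum_{\lambda'}W(x_{\lambda'})^K|\psi_{\lambda'}(y)|\gamma_v(y)\,dy\le C2^{-\beta l}W(x_{\lambda''})^K.
\]
So the same count and coefficient bound apply to it. Take for the $\eta_i$ all these functions, over the at most $2^p$ parent sets, multiplied by $e^{C\rho}2^{-\beta l}$. Add the constant $1$ when $l=0$. The middle inequality in \eqref{eq:cube} follows from the bounded overlap of the supports.

\emph{Step 2: blocks.} Expanding the products,
\[
F_M=\sum_{\bl\in\{0,\dots,L\}^p}F_M^\bl,\qquad F_M^\bl=\sum_uw_u\prod_j(f^M_{j,u})^{(l_j)}.
\]
Put $l_*=\max_jl_j$ and $s=\sum_jl_j-l_*$. At most $p(s+1)^p$ blocks share a given pair $(l_*,s)$. By \eqref{eq:cube}, there is a constant $C_1$ with the following properties.
\begin{enumerate}[(i)]
\item All $F_M^\bl$ lie in one linear space $V_\bl$ of dimension at most $e^{C_1\rho}2^{q(l_*+s)}$.
\item All $F_M^\bl$ lie in the convex hull of one finite set $E_\bl$. This set has $\log|E_\bl|\le e^{C_1\rho}2^{ql_*}$, and its elements are bounded pointwise by $e^{C_1\rho}2^{-\beta(l_*+s)}$.
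\end{enumerate}
For (i), take the span of the products of one $\eta_i$ from each node. For (ii), take the products in which every coefficient $t_i$ is $\pm1$. A product is linear in each of its $p$ coefficient vectors, so it lies in the convex hull of these. The same is then true of any mixture of products.

\emph{Step 3: coarse blocks.} Let $\tau=q/(2\beta)$, and define $b>0$ by $2^{qb}=e^{C_1+3a+1}$. Call a block \emph{coarse} if
\[
l_*+(1+\tau)s\le L-b\rho,
\]
and \emph{fine} otherwise. Let $\Pi$ be the orthogonal projection onto the sum $V$ of the coarse spaces $V_\bl$, with $V=\{0\}$ if there are none. Summing first over $l_*$,
\[
\dim V\le Ce^{C_1\rho}2^{q(L-b\rho)}\sum_{s\ge0}(s+1)^p2^{-q\tau s}\le Ce^{-(3a+1)\rho}2^{qL}.
\]
For every $M$,
\begin{equation}\label{eq:coarse}
\omega\langle\Pi\xi,\Delta_M\rangle-\omega^{-1}\|\Delta_M\|^2\le\tfrac14\omega^3\|\Pi\xi\|^2.
\end{equation}
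The right side has mean $\frac14e^{3a\rho}\dim V\le Ce^{-\rho}2^{qL}$.

\emph{Step 4: fine blocks.} Let $\xi'=(I-\Pi)\xi$. By (i),
\[
\langle\xi',\Delta_M\rangle=\sum_{\bl\text{ fine}}\langle\xi',F_M^\bl\rangle-\langle\xi',F_0\rangle.
\]
The last term does not depend on $M$ and has mean zero. For any fixed vector $\eta$, the variable $\langle\xi',\eta\rangle$ is centred Gaussian with variance at most $\|\eta\|^2$. Hence $\E\max_{\eta\in E}\langle\xi',\eta\rangle\le\sqrt{2\log|E|}\max_{\eta\in E}\|\eta\|$ for finite $E$, and (ii) gives
\[
\E_\xi\sup_M\omega\langle\xi',\Delta_M\rangle\le e^{C\rho}\sqrt{N_\rho}\sum_{\bl\text{ fine}}2^{(q/2-\beta)l_*-\beta s}.
\]
A fine block has $0\le L-l_*<(1+\tau)s+b\rho$. Therefore
\[
2^{(q/2-\beta)l_*-\beta s}\le2^{(q/2-\beta)L}\,2^{\beta b\rho}\,2^{-\delta s},
\qquad
\delta=\beta-(1+\tau)\Bigl(\beta-\frac q2\Bigr)_+=\min\Bigl(\beta,\frac{q^2}{4\beta}\Bigr)>0.
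\]
For each $s$ there are at most $\{(1+\tau)s+b\rho+1\}\,p(s+1)^p$ fine blocks. Summing over $s$,
\begin{equation}\label{eq:fine}
\E_\xi\sup_M\omega\langle\xi',\Delta_M\rangle\le e^{C\rho}\sqrt{N_\rho}\;2^{(q/2-\beta)L}.
\end{equation}

\emph{Step 5: all shells.} Since $p_0\le W^{pB}\gamma_\bv$, we have $\E\sqrt{N_\rho}\le(\E N_\rho)^{1/2}\le C\sqrt n\,e^{-\rho^2/C}$. Adding \eqref{eq:coarse} and \eqref{eq:fine} over $\rho$ bounds the quantity in the lemma by
\[
C2^{qL}\sum_{\rho\ge1}e^{-\rho}+C\sqrt n\,2^{(q/2-\beta)L}\sum_{\rho\ge1}e^{C\rho-\rho^2/C}.
\]
This is at most $C2^{qL}$, because $\sqrt n\le2^{(L+1)(q/2+\beta)}$. \qed

\subsection{Proof of Proposition~\ref{prop:risk}}

Write $P$ for expectation under $p_0$ and $P_N$ for the average over the first $N$ observations. Abbreviate $\widehat M_{q,\bv}$ to $\widehat M$. Put $\Lambda_M=\log(F_M/F_0)$ and $\mathcal K_M=\KL(p_0\|p_M)=-P\Lambda_M$.

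Since $P(\Delta_M/F_0)=0$, Taylor's formula for the logarithm gives
\[
\mathcal K_M=P(\Delta_M/F_0-\Lambda_M)\ge P\frac{\Delta_M^2}{2\max(F_0,F_M)^2}\ge4P(\kappa\Delta_M^2),
\]
where $\kappa=e^{-a_0\rho}$ for a large constant $a_0$. Here we used \eqref{eq:bounds} and $W\le e^{2\rho}$.

Let $\widetilde M$ be as in Proposition~\ref{prop:approx}. By Lemma~\ref{lem:loss}, $P_N\Lambda_{\widehat M}\ge P_N\Lambda_{\widetilde M}-r_n$, with $\E r_n\le C/n$. Thus
\[
\mathcal K_{\widehat M}\le2(P_N-P)\Lambda_{\widehat M}-\mathcal K_{\widehat M}-2P_N\Lambda_{\widetilde M}+2r_n.
\]
Taking expectations,
\begin{equation}\label{eq:basic}
\E\mathcal K_{\widehat M}\le2\mathcal K_{\widetilde M}+C/n+2\Omega,\qquad
\Omega=\E\sup_{M\in\mathcal M(q,\bv)}\bigl\{(P_N-P)\Lambda_M-2P(\kappa\Delta_M^2)\bigr\}.
\end{equation}
With $G_M=\Lambda_M+\kappa\Delta_M^2$, the expression in braces equals $(P_N-P)G_M-(P_N+P)(\kappa\Delta_M^2)$. By Jensen's inequality, replacing $P$ by the average over an independent copy of the sample can only increase $\Omega$. The quadratic term is then unchanged when an observation is swapped with its copy. Introducing independent random signs $\varepsilon_i$ and separating the two samples gives
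\[
\Omega\le\frac2N\,\E\sup_M\sum_{i=1}^N\bigl\{\varepsilon_iG_M(X^{(i)})-(\kappa\Delta_M^2)(X^{(i)})\bigr\}.
\]

We use the contraction inequality in the following form \cite[Lemma~5]{mz}. If $|A_i(M)-A_i(M')|\le|A_i'(M)-A_i'(M')|$ for all $i,M,M'$, then for any function $\Phi$,
\[
\E\sup_M\Bigl\{\Phi(M)+\sum_i\varepsilon_iA_i(M)\Bigr\}\le\E\sup_M\Bigl\{\Phi(M)+\sum_i\varepsilon_iA_i'(M)\Bigr\}.
\]
By \eqref{eq:bounds}, there is a constant $a\ge a_0$ such that, with $\omega=e^{a\rho}$,
\[
|G_M-G_{M'}|\le\sqrt{2/\pi}\;\omega\,|\Delta_M-\Delta_{M'}|\quad\text{pointwise}.
\]
Conditionally on the data, we may therefore replace $G_M$ by $\sqrt{2/\pi}\,\omega\Delta_M$. Write $\xi_i=\varepsilon_i|\xi_i|$, with $|\xi_i|$ independent of the signs and $\E|\xi_i|=\sqrt{2/\pi}$. By Jensen's inequality we may next replace $\sqrt{2/\pi}\,\varepsilon_i$ by $\xi_i$. Since $\kappa\ge\omega^{-1}$, Lemma~\ref{lem:key} gives $\Omega\le C2^{qL}/n\le Cn^{-2\beta/(q+2\beta)}$. Inserting this and Proposition~\ref{prop:approx} in \eqref{eq:basic} completes the proof. \qed

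\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (a): reduction to the grid.} Choose $\bv'\in\Gamma^p$ with $\max_j|v_j-v_j'|\le n^{-2}$. Put
\[
Z_{j,u}(z)=\int f_{j,u}(y,z)\gamma_{v_j'}(y)\,dy,\qquad f'_{j,u}=f_{j,u}/Z_{j,u}.
\]
Differentiating under the integral gives $Z_{j,u}\in\mathcal H^\beta_C$, and also $Z_{j,u}\ge W^{-C}$. By the quotient rule, the mechanisms $\gamma_{v_j'}f'_{j,u}$ define a law $p_0'$ that satisfies Assumption~\ref{ass} with $\bv'$ and a constant $B'$ depending only on $\beta,B,d$. The new model follows any diagram that the old one follows. We take $K$ large enough for Proposition~\ref{prop:risk} to apply with $B'$.

For each $z$,
\[
\int|\gamma_{v_j}f_{j,u}-\gamma_{v_j'}f'_{j,u}|\,dy\le2\int|\gamma_{v_j}-\gamma_{v_j'}|f_{j,u}\,dy\le n^{-2}W(z)^C.
\]
Coupling node by node given $u$ yields $\TV(p_0,p_0')\le Cn^{-2}$. The laws of the two samples of size $n$ then differ by at most $C/n$. As $\Hel\le1$,
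\[
\E_{p_0}\Hel^2(p_0,\widehat p)\le2\,\E_{p_0'}\Hel^2(p_0',\widehat p)+C/n.
\]
So we may assume that $\bv\in\Gamma^p$.

\emph{Part (a): selection.} We use the argument of \cite{bc}. Condition on the first $N$ observations. Let $\pi_1,\dots,\pi_J$ be the ideal densities of the candidates, where $J\le d(Bn^2+1)^p$. Put $N'=n-N$ and
\[
Z_k=\frac12\sum_{i>N}\log\frac{\pi_k}{p_0}(X^{(i)})+N'\Hel^2(p_0,\pi_k).
\]
Then $\E e^{Z_k}=\{1-\Hel^2(p_0,\pi_k)\}^{N'}e^{N'\Hel^2(p_0,\pi_k)}\le1$, so $\E\max_kZ_k\le\log J$. By Lemma~\ref{lem:loss}, the validation log-likelihood of $\widehat M$ is at least that of $\widehat M_{q,\bv}$, less a variable with mean at most $C$. Averaging over the whole sample,
\[
\E\Hel^2(p_0,p_{\widehat M})\le\frac12\,\E\KL\bigl(p_0\|p_{\widehat M_{q,\bv}}\bigr)+\frac{\log J+C}{N'}\le Cn^{-\frac{2\beta}{q+2\beta}},
\]
by Proposition~\ref{prop:risk}. Lemma~\ref{lem:loss} gives $\Hel^2(p_{\widehat M},\widehat p)\le Cn^{-2}$. The triangle inequality and $\TV\le\sqrt2\Hel$ prove (a).

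\emph{Part (b).} This is the standard hypercube construction. Let node $j$ attain the local dimension $q$. Take $\bv=(1,\dots,1)$ and $f_i=1$ for $i\ne j$. Let $\eta\ne0$ be smooth and supported in $(0,1)^q$, with $\int\eta(y,z)\,dy=0$ for all $z$. Put $J=\lceil n^{1/(q+2\beta)}\rceil$. For signs $\sigma_k$ indexed by $k\in\{0,\dots,J-1\}^q$, set
\[
f_j^\sigma(y,z)=1+c_0J^{-\beta}\gamma_1(y)^{-1}\sum_k\sigma_k\,\eta\bigl(J(y,z)-k\bigr).
\]
For a small constant $c_0$, we have $\frac12\le f_j^\sigma\le\frac32$ and $f_j^\sigma\in\mathcal H^\beta_1$, and $\gamma_1f_j^\sigma$ is a conditional density. So Assumption~\ref{ass} holds.

Flipping $\sigma_k$ changes the joint density only on the cylinder over the $k$th cell. The change has $L^1$ norm at least $c_0J^{-\beta-q}/C$ and $\chi^2$ divergence at most $Cc_0^2J^{-2\beta-q}\le Cc_0^2/n$. For small $c_0$, the two sample laws are therefore within $1/2$ in total variation. By Assouad's lemma \cite[Theorem~2.12]{tsy}, any estimator of the signs makes at least $J^q/4$ errors in expectation for some $\sigma$.

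Given $\check p$, estimate $\sigma_k$ by the sign whose measure is closer to $\check p$ in variation on the $k$th cylinder. The cylinders are disjoint, and each error contributes at least $c_0J^{-\beta-q}/C$ to $\TV(p_0,\check p)$. The maximal risk is thus at least $c_0J^{-\beta}/C$. \qed

\subsection{Proof of Theorem~\ref{thm:do}}

Number the nodes in topological order. For $\cA\subseteq\cV$, define
\[
Q_\cA(x)=\int\prod_{j\in\cA}p_j(x_j\mid x_{\pa(j)},u)\,\mu(du),\qquad
P_\cA=Q_\cA\prod_{j\notin\cA}\gamma_{v_j}(x_j).
\]
Define $\widehat Q_\cA$ in the same way from the ideal mechanisms and weights of $\widehat M$. Put $\widehat P_\cA=\widehat Q_\cA\prod_{j\notin\cA}\gamma_{v_j}(x_j)$, with the true $v_j$ in the product. Both $P_\cA$ and $\widehat P_\cA$ are densities on $\R^d$. Let $\pi_j^\cA$ and $\widehat\pi_j^\cA$ be their conditional densities of $x_j$ given $x_{<j}$. For $j\notin\cA$ both equal $\gamma_{v_j}$.

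Two identities of Tian and Pearl \cite{tp} hold for both models.
\begin{enumerate}[(i)]
\item If $\cA'$ is ancestral in $\cA$, then $P_{\cA'}=\gamma_\bv(x_{\cA\setminus\cA'})\int P_\cA\,dx_{\cA\setminus\cA'}$.
\item If $\cB$ is a district of $\cA$ and $j\in\cB$, then $\pi_j^\cA=\pi_j^\cB$.
\end{enumerate}
For (i), integrate out the nodes of $\cA\setminus\cA'$ in reverse order. For (ii), put $\cA_i=\cA\cap\{1,\dots,i\}$. Integration in reverse order gives $\pi_j^\cA=Q_{\cA_j}/Q_{\cA_{j-1}}$. The mechanisms in $\cB$ and in $\cA\setminus\cB$ involve disjoint sets of independent hidden variables, so $Q_{\cA_i}=Q_{\cB_i}Q_{\cA_i\setminus\cB}$. The last factor is the same for $i=j-1$ and $i=j$, and it cancels.

Write $P_\cA^{<j}$ and $P_\cA^{\le j}$ for the marginal densities of $x_{<j}$ and $x_{\le j}$. By Assumption~\ref{ass} and \eqref{eq:bounds}, for $j\in\cA$,
\begin{equation}\label{eq:pos}
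W(x_{<j})^{-C}\le\frac{P_\cA^{<j}}{\gamma_\bv(x_{<j})}\le W(x_{<j})^C,\qquad
\widehat\pi_j^\cA\le W(x_{\le j})^C\gamma_{\widehat v_j}(x_j),
\end{equation}
where $\widehat v_j\in[1/B,B]$ is the fitted variance parameter. Define
\[
D_a(\cA)=\int W^a|P_\cA-\widehat P_\cA|,\qquad
\delta_a(\cA,j)=\int W(x_{\le j})^a\gamma_\bv(x_{<j})\,|\pi_j^\cA-\widehat\pi_j^\cA|\,dx_{\le j}.
\]
Telescoping and the triangle inequality give
\begin{gather*}
P_\cA-\widehat P_\cA=\sum_{j\in\cA}P_\cA^{<j}\,(\pi_j^\cA-\widehat\pi_j^\cA)\prod_{i>j}\widehat\pi_i^\cA,\\
P_\cA^{<j}\,|\pi_j^\cA-\widehat\pi_j^\cA|\le|P_\cA^{\le j}-\widehat P_\cA^{\le j}|+\widehat\pi_j^\cA\,|P_\cA^{<j}-\widehat P_\cA^{<j}|.
\end{gather*}
Multiply these by powers of $W$ and integrate, using \eqref{eq:pos}. For every $a\ge0$ we obtain
\begin{equation}\label{eq:equiv}
D_a(\cA)\le C_a\sum_{j\in\cA}\delta_{a+C}(\cA,j),\qquad\delta_a(\cA,j)\le C_aD_{a+C}(\cA).
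\end{equation}

Call $\cA$ \emph{stable} if $D_a(\cA)\le C_a\Hel(p_0,p_{\widehat M})$ for every $a\ge0$, with constants that depend on neither the true nor the fitted model. The set $\cV$ is stable, since by Cauchy--Schwarz
\[
D_a(\cV)\le2\Hel(p_0,p_{\widehat M})\Bigl\{\int W^{2a}(p_0+p_{\widehat M})\Bigr\}^{1/2}.
\]
By (i), $D_a(\cA')\le C_aD_a(\cA)$, so ancestral subsets of stable sets are stable. By (ii) and \eqref{eq:equiv}, a set is stable if and only if all its districts are. Hence every reachable set is stable, and so is $\cA^*$.

All parents of nodes in $\cA^*$ lie in $\cA^*\cup\cS$. Thus $Q_{\cA^*}$ depends only on $(x_{\cA^*},x_\cS)$ and is the density of $X_{\cA^*}$ under $\doop(x_\cS)$. The same holds for $\widehat Q_{\cA^*}$ in the ideal fitted model. Since $\cY\subseteq\cA^*$, Lemma~\ref{lem:loss} bounds the integral in the theorem by $D_a(\cA^*)+Cn^{-2}$. The bound on $\E\Hel^2(p_0,p_{\widehat M})$ in the proof of Theorem~\ref{thm:main} finishes the proof. \qed

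\subsection{Proof of Theorem~\ref{thm:test}}

We use the comparison argument of \cite{berrett}, with Hellinger distance. Condition on the training sample and put $Z=X_{\pa(j)}$. Let $\pi$ be the true mechanism of node $j$, and let $\widehat\pi$ be the kernel of its fitted sampler. Neither depends on a hidden variable. They are therefore the conditional laws of $X_j$ given $Z$ under $p_0$ and $\widehat p$, and $X_j\perp X_k\mid Z$ under $p_0$.

Let $P$ be the true law of $(X_j,X_k,Z)$, and let $P^\circ$ be the law obtained by redrawing $X_j$ from $\widehat\pi(\cdot\mid Z)$. With $p_Z$ and $\widehat p_Z$ the laws of $Z$ under $p_0$ and $\widehat p$,
\[
\Hel(P,P^\circ)=\Hel(p_Z\pi,p_Z\widehat\pi)\le\Hel(p_Z\pi,\widehat p_Z\widehat\pi)+\Hel(\widehat p_Z,p_Z)\le2\Hel(p_0,\widehat p).
\]
Since $\Hel^2$ is subadditive over products, the $n_2$-fold products of $P$ and $P^\circ$ are within $2\sqrt{2n_2}\,\Hel(p_0,\widehat p)$ in total variation. If the test sample came from $P^\circ$, the observed and resampled statistics would be exchangeable, and $p_{\rm val}\le\alpha$ would have probability at most $\alpha$. Averaging over the training sample and applying Theorem~\ref{thm:main} gives the result. \qed

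\end{document}
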